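# Communication Complexity of Solving Well-Conditioned Hierarchical Linear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A product with a fast multipole or $\mathcal H^2$-matrix on $P$ processes takes $O(\log P)$ rounds of communication, so an iteration that solves a well-conditioned system to relative error $\varepsilon$ takes $O(\log P\cdot\log(1/\varepsilon))$ rounds. We show that this product can be replaced by a sum, with no asymptotic increase in arithmetic or data volume. The result holds in exact arithmetic for every $\mathcal H^2$-matrix of bounded rank, block bandwidth and condition number, on a process tree whose levels shrink geometrically. A deterministic algorithm, with all numerical setup included, uses $O(\log(1/\varepsilon))$ near-field products and $O(\log P+\log(1/\varepsilon))$ further rounds of one-word messages. For uniform trees in three dimensions with $N$ unknowns, the communication complexity of the entire solve is $O(\log P+(N/P)^{2/3}\log(1/\varepsilon))$. When $\varepsilon$ is polynomially small in $P$, the number of rounds is optimal for this class among fixed communication schedules.

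No smoothness is assumed. In particular, uniformly elliptic equations with arbitrary measurable coefficients, discretized on a uniform mesh of a cube, can be solved with $O(N\log(1/\varepsilon))$ operations in parallel time $O(\log N+\log(1/\varepsilon))$. At polynomial accuracy these are the costs of one fast Fourier transform.

## 1. Introduction

### 1.1 The fast multipole method inside a solver

The fast multipole method (FMM) [1] and its algebraic form, the $\mathcal H^2$-matrix [2], apply a dense operator to $N$ unknowns in $O(N)$ operations. They also distribute well. On a uniform octree shared among $P$ processes, one product has communication complexity $O(\log P+(N/P)^{2/3})$ [3, 4]. The second term is an exchange among neighbors. The first is a trip to the root of the tree and back.

Yokota, Turkiyyah and Keyes [4] propose such operators as the basis of solvers for machines on which global synchronization is expensive and processor speeds are unpredictable. They ask how asynchronous the communication can be made. The question matters most when the product is placed in a loop. Every output of a product depends on every input, so each product acts as a barrier, even in an iteration without inner products. Write

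$$b=\lceil\log_2(1/\varepsilon)\rceil .$$

A well-conditioned system needs about $b$ products, and hence about $b\log P$ rounds. Multigrid cycles have the same structure, which is the source of their familiar $\log^2N$ parallel time at polynomial accuracy.

We prove that $O(\log P+b)$ rounds suffice when the rank, block bandwidth and condition number are bounded and the levels of the process tree shrink geometrically. The near field is iterated without waiting for the far field. Corrections from height $h$ in the tree arrive about $\min(h,b)$ iterations late, yet the error falls by a constant factor per iteration on average.

Delaying the usual coarse corrections does not achieve this. Suppose that every leaf has two unknowns, coupled by the block $\left(\begin{smallmatrix}1&\rho\\ \rho&1\end{smallmatrix}\right)$, and that the root basis is constant in the first unknown and zero in the second. Alternating exact corrections in this basis and in its orthogonal complement gains only a factor $\rho^2$ per trip to the root. Oscillatory coefficients in a differential equation couple the finest and coarsest levels in the same way. A trip to height $h$ must instead gain about $h$ bits, so the coarse bases must be adapted to the operator to that accuracy. The main work of this paper is to show that a bounded number of vectors suffices for this, and that they can be computed within the same budget as the solve.

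Section 1.2 fixes the machine model and Section 1.3 reviews related solvers. Section 2 states the main theorem and shows how to compute $s$ powers of a hierarchical matrix in depth $O(\log P+s)$. Section 3 constructs the solver. Section 4 treats random processor delays and elliptic equations, and Section 5 lists open questions.

### 1.2 Machine model

Each process owns at most $n$ unknowns. Following [3, 4], we separate the global tree, whose leaves are the processes, from the local trees inside them. Everything below the global tree is collected in a near-field matrix $D$, which we use only through products. We count two kinds of steps.

- A *local step* is a product of $D$ or $D^T$ with a distributed vector, or $O(n)$ operations by each process on its own data.
- In a *short step*, each process performs $O(1)$ scalar operations, sends at most one word and receives at most one word.

Scalar operations are exact real arithmetic, square roots, comparisons and selections. Any two processes may communicate. The schedule is *fixed*: it depends on the tree and the parameters, but not on numerical values. We do not charge for partitioning or for generating the schedule. We charge for every computation that involves the entries of the matrix. The steps are a counting device, and the execution needs no barriers (Section 4.1).

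### 1.3 Hierarchical solvers

Fourier methods solve constant-coefficient problems with $O(N\log N)$ operations in parallel time $O(\log N)$ [5]. Pan and Reif [6] reach discretization accuracy in logarithmic time for piecewise constant coefficients under additional multigrid hypotheses. Multilevel preconditioning [7] handles bounded measurable coefficients in $O(b)$ iterations, each of depth $O(\log N)$.

The idea of iterating on all levels concurrently goes back to Gannon and Van Rosendale [8], and asynchronous multigrid is studied in [9]. Pipelined Krylov methods [10] hide the latency of inner products, but still apply the operator once per iteration. Blocking covers [11] and matrix powers kernels for sparse plus low-rank and semiseparable matrices [12] combine several products at the price of extra arithmetic. Hierarchical direct solvers avoid iteration and have been run at very large scale [13], but their ranks grow with the accuracy. The proved costs of operator-adapted factorizations such as [14] also contain higher powers of the logarithms. To our knowledge, no earlier method attains $O(Nb)$ work and $O(\log N+b)$ depth for general well-conditioned $\mathcal H^2$-matrices or for measurable coefficients.

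Several ingredients of the proof are borrowed.

- Section 2.3 combines elimination level by level [15] with Strassen's use of power series in place of division [16].
- The spaces $\mathcal M_\ell$ of Section 3.1 are algebraic versions of those in [14, 17]. Their localization follows the argument of [18].
- Lemma 4 is a volume argument in the spirit of the dimension bounds for harmonic functions of polynomial growth [19, 20]. Iterated compactness also underlies [21].
- Coarse spaces made by cutting a few computed vectors into pieces are used in adaptive aggregation multigrid [22].
- The cycle of Section 3.3 contains Schulz's iteration [23].

## 2. Communication Complexity of Hierarchical Solvers

Table 1 compares the work and depth of several solvers when there are $O(1)$ unknowns per process. The third row concerns sparse matrices, but needs neither geometry nor a bound on the condition number. Between the second and fourth rows, the work is unchanged and the product in the depth becomes a sum.

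**Table 1.** Cost of a solve to $b$ bits, including setup.

| Method | Operators | Work | Depth |
|---|---|---|---|
| Fourier [5] | constant coefficients | $O(N\log N)$ | $O(\log N)$ |
| Iteration based on [4] or [7] | well-conditioned $\mathcal H^2$; uniformly elliptic | $O(Nb)$ | $O(b\log N)$ |
| Sachdeva and Zhao [24], randomized | Laplacians with $O(N)$ edges | $O(Nb\log^3N\log\log N)$ | $O(b\log^2N\log\log N)$ |
| This paper | well-conditioned $\mathcal H^2$; uniformly elliptic | $O(Nb)$ | $O(\log N+b)$ |

### 2.1 Representation

The $P\ge2$ processes occupy distinct cells of a $d$-dimensional grid of side $2^L$. These cells have *height* $0$. Their dyadic ancestors have heights $1,\dots,L$. If $P_\ell$ is the number of cells of height $\ell$, we assume that

$$P_\ell\le c_0\,2^{-\beta\ell}P\qquad(0\le\ell\le L)\tag{1}$$

for constants $c_0,\beta>0$. This holds with $\beta=d$ for a full tree and with $\beta=d-1$ for a uniformly refined smooth surface. It implies $L=O(\log P)$ and $\sum_\ell P_\ell=O(P)$. The local trees are unrestricted.

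The distance between two cells of equal height is the maximum-norm distance between their integer coordinates. A matrix has *bandwidth $r$ at height $\ell$* if its blocks vanish between cells of that height at distance greater than $r$. It then has bandwidth $\lceil r/2^j\rceil$ at height $\ell+j$. We write $1_\tau$ for the coordinate projector onto a cell $\tau$. Unmarked norms are Euclidean, and $\sigma_j$ denotes the $j$th largest singular value.

An $\mathcal H^2$-matrix of rank $k$ and bandwidth $w\ge1$ is given in the form

$$A=D+\sum_{\ell=0}^{L}U_\ell S_\ell V_\ell^T,\qquad U_{\ell+1}=U_\ell E_\ell,\qquad V_{\ell+1}=V_\ell F_\ell. \tag{2}$$

The bases $U_\ell,V_\ell$ are block diagonal at height $\ell$, with at most $k$ columns per cell. The transfer matrices $E_\ell,F_\ell$ connect each cell only to its parent. The matrix $D$ has bandwidth $w$ at height $0$, and $S_\ell$ has bandwidth $w$ at height $\ell$. Bounded rank and bandwidth are also the hypotheses of [4, Section 3]. Each process stores its blocks of $U_0,V_0$ and $O(1)$ entries of the $S_\ell,E_\ell,F_\ell$.

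We write

$$A_\ell=D+\sum_{j<\ell}U_jS_jV_j^T$$

for the part of $A$ below height $\ell$. It has bandwidth $w$ at height $\ell$, and $A_{L+1}=A$.

We will often use *probing*. A matrix of bandwidth $r$ with $k$ columns per cell can be read off from its products with $k(2r+1)^d$ vectors. Each of these vectors is the sum of the $j$th coordinate vectors of all cells in one congruence class modulo $2r+1$.

### 2.2 Upper and lower bounds

**Theorem 1.** *Let $A$ have the form (2) on a tree satisfying (1), with singular values in $[1/\kappa,1]$ for a given $\kappa$. For $0<\varepsilon\le1/2$ there is a deterministic algorithm with a fixed schedule that, given $A$ and $f$, computes $\tilde x$ with*

$$\|\tilde x-A^{-1}f\|\le\varepsilon\|A^{-1}f\|$$

*in $O(b)$ local steps and $O(\log P+b)$ short steps. The short steps contain $O(Pb)$ operations in all. The constants depend only on $d,k,w,\kappa,c_0,\beta$.*

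Suppose that $d\ge2$ and that (2) continues inside the processes on a full uniform tree, with $n=N/P$. A product with $D$ or $D^T$ is then a local upsweep, one exchange of the halos of all local levels, and a local downsweep. By the halo count in [4], it costs each process $O(n)$ operations, $O(n^{(d-1)/d})$ words and $O(1)$ messages. Theorem 1 then gives the last row of Table 2.

**Table 2.** Costs along the critical path for a uniform tree.

| Task | Operations | Words | Messages |
|---|---|---|---|
| One product | $O(\log P+n)$ | $O(\log P+n^{(d-1)/d})$ | $O(\log P)$ |
| Solve by $O(b)$ products | $O(b\log P+bn)$ | $O(b\log P+bn^{(d-1)/d})$ | $O(b\log P)$ |
| Solve by Theorem 1 | $O(\log P+bn)$ | $O(\log P+bn^{(d-1)/d})$ | $O(\log P+b)$ |

The term $\log P$ cannot be removed from a fixed schedule when $\kappa\ge2$ and $\varepsilon\le1/4$. Give each process one unknown. For two processes $p\ne q$, put $v=(e_p+e_q)/\sqrt2$ and $A=I-\frac12vv^T$. This matrix has the form (2) with $k=1$, and $A^{-1}=I+vv^T$. For $f=\pm e_q$, the solution has $p$th entry $\pm\frac12$ and norm less than $2$. The output of $p$ must therefore depend on the input of $q$, for every pair $p,q$. One step multiplies the number of processes that can influence a given one by at most a constant, so $\Omega(\log P)$ steps are necessary. Thus the number of steps in Theorem 1 is optimal for $P^{-O(1)}\le\varepsilon\le1/4$.

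We describe our algorithms as acyclic graphs. The nodes are scalar gates of bounded fan-in and fan-out, and local steps with $O(1)$ scalar inputs and outputs per process. Distributed vectors stay in place. A graph has *cost $(t,\delta)$* if it has $O(t)$ local steps, $O(tP)$ gates and depth $O(\delta)$, where every node counts as one unit of depth. For example, a product with $A_\ell$ has cost $(1,\ell+1)$. The next lemma is a form of Brent's scheduling principle [25].

**Lemma 2.** *A graph of cost $(t,\delta)$ can be executed in $O(t)$ local steps and $O(t+\delta)$ short steps.*

*Proof.* Order the nodes by depth. Split the gates of each depth into batches with at most one gate per process. Let each local step, and the initial data, form a batch of its own. There are $O(t+\delta)$ batches.

Split the outgoing scalar wires of each batch into $O(1)$ groups with at most one wire per process, and do the same for the incoming wires. The wires form a bipartite multigraph between outgoing and incoming groups, of degree at most $P$. By König's theorem its edges have a proper coloring with $P$ colors. Send a value of color $p$ to process $p$ when it is produced, and forward it when it is needed. Each group then takes one short step. ∎

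It remains to construct a solver of cost $(b,L+b)$.

### 2.3 Powers of a hierarchical matrix

We first obtain the right depth at the price of too much work. The result will be applied only to coarse problems, where the extra work is affordable.

**Theorem 3.** *Let $T$ have the form (2), with $O(1)$ unknowns per leaf, an explicitly given near field, and terms of height at most $H$ only. Let $m$ be the number of cells. Then $Tv,T^2v,\dots,T^sv$ can be computed exactly with $O(m\,s^{O(1)})$ gates in depth $O(H+s)$. The same holds if $T$ is a product of three such matrices.*

*Proof.* Absorb $D$ and the leaf bases into $S_0,E_0,F_0$, so that $D=0$ and $U_0=V_0=I$. The formal series $x=\sum_jz^jT^jv$ solves $x=v+zTx$. Written as an upsweep and a downsweep, with $x_0=x$, this equation reads

$$x_0=v+zy_0,\qquad x_{\ell+1}=F_\ell^Tx_\ell,\qquad y_\ell=S_\ell x_\ell+E_\ell y_{\ell+1},\qquad y_{H+1}=0 .$$

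Put $\Gamma_0=zI$ and $g_0=v$, and define

$$R_\ell=(I-\Gamma_\ell S_\ell)^{-1},\qquad \Gamma_{\ell+1}=F_\ell^TR_\ell\Gamma_\ell E_\ell,\qquad g_{\ell+1}=F_\ell^TR_\ell g_\ell .$$

Each $\Gamma_\ell$ has zero constant term, so the inverses exist. By induction $x_\ell=g_\ell+\Gamma_\ell y_\ell$, and hence

$$x_\ell=R_\ell(g_\ell+\Gamma_\ell E_\ell y_{\ell+1}).$$

Also by induction, coefficient $j\ge1$ of $\Gamma_\ell$ has bandwidth $(j-1)w$ at height $\ell$, and coefficient $j$ of $\Gamma_\ell S_\ell$ and of $R_\ell$ has bandwidth $jw$.

We work modulo $z^{s+1}$. We compute the matrix series upward, then the $g_\ell$ upward, and finally the $x_\ell,y_\ell$ downward. This takes $O(m\,s^{O(1)})$ gates.

To bound the depth, call a series *ready at $t$* if its $j$th coefficient is available at depth $t+\lambda j$ for every $j$. The constant $\lambda$ is chosen below. We show that each operation on series increases $t$ by $O(1)$. This is clear for sums. It is also clear for products with $S_\ell,E_\ell,F_\ell$, whose entries can be copied beforehand in depth $O(\log(s+1))$.

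Consider a product $XY$ of matrix series that are ready at $t$ and whose $j$th coefficients have bandwidth $jw$. In the product $X_iY_j$:

- an entry of $X_i$ is used $O((j+1)^d)$ times;
- an entry of $Y_j$ is used $O((i+1)^d)$ times;
- an entry of the result has $O((\min(i,j)+1)^d)$ terms.

There are binary trees whose $r$th leaf has depth $O(\log(r+1))$ for every $r$. Use them to copy entries of $X_i$ in order of increasing $j$, to copy entries of $Y_j$ in order of increasing $i$, and to add terms in order of increasing $\min(i,j)$. For a constant $c$, every path through a term of $X_iY_j$ then reaches the output by depth

$$\max\{\,t+\lambda i+c(j+1),\ \ t+\lambda j+c(i+1)\,\}.\tag{3}$$

With $\lambda=2c$ this is at most $t+c+\lambda(i+j)$. Thus $XY$ is ready at $t+c$.

For $R=(I-X)^{-1}$ with $X_0=0$, use $R=I+XR$. We claim that $R$ is ready at $t+c$, by induction on the coefficient. The second expression in (3) becomes $t+c+\lambda j+c(i+1)$. This is still at most $t+c+\lambda(i+j)$, because $i\ge1$.

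All matrix series are therefore complete at depth $O(H+s)$. Copy their entries as often as needed before starting on the vectors. In a product of such a matrix series with a vector series, the number of uses of a vector entry and the number of terms in an output are both $O((i+1)^d)$ for matrix index $i$. Only the second expression in (3) occurs, so the two vector sweeps also have depth $O(H+s)$.

Finally, let $T=T_1T_2T_3$. The map $(u_1,u_2,u_3)\mapsto(T_1u_2,T_2u_3,T_3u_1)$ has the form (2), and its cube sends $(v,0,0)$ to $(Tv,0,0)$. Apply the first part to it with $3s$ powers. ∎

## 3. Solving with a Stale Far Field

### 3.1 Decomposition by height

We first reduce to a symmetric positive definite matrix with orthonormal bases. Put $Y_\ell=A_\ell^TU_\ell$. Then

$$Y_{\ell+1}=(Y_\ell+V_\ell S_\ell^TU_\ell^TU_\ell)E_\ell,$$

and summing $A_{\ell+1}^TA_{\ell+1}-A_\ell^TA_\ell$ gives

$$A^TA=D^TD+\sum_\ell\bigl(Y_\ell S_\ell V_\ell^T+V_\ell S_\ell^TY_\ell^T+V_\ell S_\ell^TU_\ell^TU_\ell S_\ell V_\ell^T\bigr).$$

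On each cell $\tau$ of height $\ell$, append to $V_\ell$ the at most $k(2w+1)^d$ columns of $1_\tau Y_\ell$ that lie within the band. The first identity shows that the enlarged bases are nested. The second represents $A^TA$ in the form (2) with these bases on both sides and bandwidth $2w$.

We obtain $Y_0$ by probing and the Gram matrices $U_\ell^TU_\ell$ by one upsweep. A further upsweep of QR factorizations makes the bases orthonormal. Here and below, dependent vectors are replaced by zero columns. These keep the schedule fixed and are ignored in the analysis. The reduction, including the computation of $A^Tf$, has cost $(1,L)$. After renaming the parameters, we may assume

$$A=A^T,\qquad \kappa^{-1}I\preceq A\preceq I,\qquad U_\ell=V_\ell,\qquad V_\ell^TV_\ell=I .$$

In the rest of this section, $c$ denotes constants that depend only on $d,k,w,\kappa$.

Let $\Pi_\ell=V_\ell V_\ell^T$ and $Q_\ell=I-\Pi_\ell$, and put $Q_{L+1}=I$. The ranges of the $Q_\ell$ increase with $\ell$, and nestedness gives

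$$Q_\ell A=Q_\ell A_\ell. \tag{4}$$

Let $G_\ell$ be the inverse of $Q_\ell AQ_\ell$ on the range of $Q_\ell$, extended by zero. In particular $G_{L+1}=A^{-1}$. The matrix $M_\ell=I-G_\ell A$ is the $A$-orthogonal projector onto

$$\mathcal M_\ell=A^{-1}\operatorname{ran}V_\ell .$$

These spaces decrease with $\ell$. We have $M_\ell=M_\ell\Pi_\ell$ and $\|M_\ell\|\le\sqrt\kappa$.

The truncated Neumann series

$$G_\ell^{(s)}=\sum_{j<s}\bigl(Q_\ell(I-A_\ell)Q_\ell\bigr)^jQ_\ell,\qquad M_\ell^{(s)}=I-G_\ell^{(s)}A_\ell$$

have bandwidth $sw$ at height $\ell$. By (4), the matrix being powered has norm at most $1-1/\kappa$, so

$$\|G_\ell-G_\ell^{(s)}\|\le\kappa e^{-s/\kappa},\qquad \|M_\ell-M_\ell^{(s)}\|\le\kappa e^{-s/\kappa}.\tag{5}$$

The next lemma says that $\mathcal M_H$, seen from a much smaller cell, is very close to a space of bounded dimension.

**Lemma 4.** *For every $\Lambda>0$ there is $K=K(\Lambda,d,k,w,\kappa)$ with the following property. If $\tau$ has height $a<H\le L$, then the map $u\mapsto1_\tau u$ on $\mathcal M_H$ has $K$th singular value at most $2^{-\Lambda(H-a)}$.*

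*Proof.* Put $\mu=1/(2\kappa w)$. By (5), the block of $M_\ell$ between cells of height $\ell$ at distance $r$ has norm at most $ce^{-2\mu r}$.

For a cell $\omega$ of height $\ell\ge a$, let $r_\ell(\omega)$ be its distance from the ancestor of $\tau$ at that height. Define

$$|u|_\ell^2=\sum_\omega e^{-2\mu r_\ell(\omega)}\|1_\omega u\|^2 .$$

Schur's test gives $|M_\ell u|_\ell\le c|u|_\ell$. The parent $\omega'$ of $\omega$ satisfies $r_{\ell+1}(\omega')\le\lceil r_\ell(\omega)/2\rceil$. Hence the inclusion

$$J_\ell:(\mathcal M_{\ell+1},|\cdot|_{\ell+1})\to(\mathcal M_\ell,|\cdot|_\ell)$$

has norm at most $1$.

Fix an integer $\rho$ and put $m=k(2\rho+1)^d$. Suppose that $u\in\mathcal M_{\ell+1}$ satisfies $1_\omega\Pi_\ell u=0$ whenever $r_\ell(\omega)\le\rho$. These are at most $m$ linear conditions. On all other cells $r_\ell(\omega)-r_{\ell+1}(\omega')\ge\rho/2$, so

$$|u|_\ell=|M_\ell\Pi_\ell u|_\ell\le c|\Pi_\ell u|_\ell\le ce^{-\mu\rho/2}|u|_{\ell+1}.$$

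Choose $\rho$ so that the last factor is at most $2^{-2\Lambda}$. Then $\sigma_{m+1}(J_\ell)\le2^{-2\Lambda}$, and the product of the $2m$ largest singular values of $J_\ell$ is at most $2^{-2\Lambda m}$. This product is the norm of an exterior power, so it is submultiplicative. It follows that

$$\sigma_{2m}(J_a\cdots J_{H-1})^{2m}\le2^{-2\Lambda m(H-a)} .$$

Since $\|1_\tau u\|\le|u|_a$ and $|u|_H\le\|u\|$, we may take $K=2m$. ∎

### 3.2 Coarse spaces

The *coarse space of height $a$* generated by vectors $z_1,\dots,z_m$ is

$$\mathcal W=\operatorname{ran}V_a+\operatorname{span}\{1_\tau z_j:\ \tau\text{ of height }a,\ 1\le j\le m\}.$$

Adding generators or lowering $a$ enlarges it. For $h\ge a$, we measure its quality by

$$\delta_h(\mathcal W)=\sup\{\operatorname{dist}(u,\mathcal W):u\in\mathcal M_h,\ \|u\|\le1\},$$

which does not increase with $h$.

Let $W$ be a block diagonal orthonormal basis of $\mathcal W$. The Galerkin matrix

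$$\hat A=W^TAW=W^TA_aW+\sum_{\ell\ge a}\hat V_\ell S_\ell\hat V_\ell^T,\qquad \hat V_\ell=W^TV_\ell,$$

has the form (2) on the tree above height $a$. Its bases are orthonormal, and it has the same spectral bounds as $A$. Hats will denote the objects of Section 3.1 formed from $\hat A$. Note that $W\hat Q_\ell=Q_\ell W$. For $m=O(1)$, Gram–Schmidt on each cell and probing of $W^TA_aW$ produce $W$ and $\hat A$ at cost $(1,a+1)$.

**Lemma 5.** *Let $a\le h\le H\le L+1$. Then*

$$\|(G_H-G_h)-W(\hat G_H-\hat G_h)W^T\|\le c\,\delta_h(\mathcal W).\tag{6}$$

*If $H\le L$, then also*

$$\|V_h^TM_HV_H-\hat V_h^T\hat M_H\hat V_H\|\le c\,\delta_h(\mathcal W)\,\delta_H(\mathcal W).\tag{7}$$

*Proof.* Put $Z=W\hat A^{-1}W^T$ and $\Delta=A^{-1}-Z$. The vector $\Delta V_\ell y$ is the error of the $A$-orthogonal projection of $A^{-1}V_\ell y$ onto $\mathcal W$. Hence $\|\Delta V_\ell\|\le\kappa^{3/2}\delta_\ell(\mathcal W)$. Since $ZAZ=Z$, we have $\Delta=\Delta A\Delta$, and therefore

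$$\|V_j^T\Delta V_\ell\|\le\kappa^3\delta_j(\mathcal W)\delta_\ell(\mathcal W).$$

The projector $M_\ell$ has range $\mathcal M_\ell$ and the same kernel as $V_\ell^T$, so $M_\ell=A^{-1}V_\ell(V_\ell^TA^{-1}V_\ell)^{-1}V_\ell^T$. Consequently

$$A^{-1}-G_\ell=A^{-1}V_\ell(V_\ell^TA^{-1}V_\ell)^{-1}V_\ell^TA^{-1},$$

$$V_h^TM_HV_H=(V_h^TA^{-1}V_H)(V_H^TA^{-1}V_H)^{-1}.$$

Replacing $A^{-1}$ by $Z$ on the right gives $Z-W\hat G_\ell W^T$ and $\hat V_h^T\hat M_H\hat V_H$, respectively. All the matrices being inverted lie between $I$ and $\kappa I$. Comparing factors in the first formula for $\ell=h$ and $\ell=H$ gives (6); for $\ell=L+1$ both expressions vanish. Comparing factors in the second gives (7). ∎

The product of two errors in (7) is what will allow each coarse space to build a more accurate one.

### 3.3 The cycle

Put $\gamma=3d$, and take $K$ from Lemma 4 with $\Lambda=6\gamma$. Let $h_0$ be a sufficiently large multiple of $4$, depending only on $d,k,w,\kappa$. The constants $c$ in our error estimates do not depend on $h_0$, although the constants in the costs may.

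If $L<h_0$, then $O(b)$ terms of the Neumann series for $A^{-1}$ already prove Theorem 1. Otherwise let $\nu$ be the largest integer with

$$2^\nu h_0\le\min\{L,\max(h_0,b)\}.$$

For $0\le i\le\nu$ put $h_i=2^ih_0$ and $s_i=\lceil3\gamma\kappa h_i\rceil$. Put $h_{\nu+1}=L+1$. With $s=s_i$, the errors in (5) are at most $\kappa2^{-3\gamma h_i}$.

In Section 3.4 we construct, for $0\le i\le\nu$, a coarse space $\mathcal W_i$ of height $3h_i/4$ with $O(1)$ generators such that

$$\delta_{h_i}(\mathcal W_i)\le2^{-\gamma h_i}.\tag{8}$$

Given such a space, define the correction

$$C_i=W_i\bigl(\hat G^{(s_i)}_{h_{i+1}}-\hat G^{(s_i)}_{h_i}\bigr)W_i^T .$$

It satisfies $C_i=Q_{h_{i+1}}C_iQ_{h_{i+1}}$ and has bandwidth $s_iw$ at height $h_{i+1}$. By (5), (6) and (8),

$$\|G_{h_{i+1}}-G_{h_i}-C_i\|\le c\,2^{-\gamma h_i}\le\tfrac14\,2^{-2h_i}.\tag{9}$$

We evaluate the two Neumann series in $C_i$ by Theorem 3. By (1), the coarse tree has $O(P2^{-3\beta h_i/4})$ cells, which absorbs the factor $s_i^{O(1)}$. A product with $C_i$ therefore has cost $(1,h_{i+1})$.

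For a right-hand side $f$, define

$$\Phi_0(x)=x+G_{h_0}^{(s_0)}(f-A_{h_0}x),$$

$$\Phi_{i+1}(x)=\Phi_i(\Phi_i(x))+C_i(f-A_{h_{i+1}}x).\tag{10}$$

The two terms in (10) are computed concurrently. If we count time in calls of $\Phi_0$, then $C_i$ reads the iterate once every $2^{i+1}$ calls, and its result is added $2^{i+1}$ calls later.

**Lemma 6.** *Let $0\le i\le\nu+1$, and suppose that $\mathcal W_0,\dots,\mathcal W_{i-1}$ satisfy (8). Then $\Phi_i(x)=x+B_i(f-Ax)$, where $B_i=Q_{h_i}B_iQ_{h_i}$ and*

$$\epsilon_i:=\|A^{1/2}(G_{h_i}-B_i)A^{1/2}\|\le\tfrac12\,2^{-2^ih_0}.$$

*For $i\le\nu$, the matrix $B_i$ has bandwidth $s_iw$ at height $h_i$, and $\Phi_i$ has cost $(h_i,h_i)$. The cost of $\Phi_{\nu+1}$ is $(h_\nu,L)$.*

*Proof.* By (4), the truncated matrices in the definition of the cycle may be replaced by $A$. The case $i=0$ follows from (5), and (10) gives

$$B_{i+1}=2B_i-B_iAB_i+C_i .$$

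This preserves the relation $B_i=Q_{h_i}B_iQ_{h_i}$. With $G=G_{h_i}$ we have $GAG=G$ and $GAB_i=B_iAG=B_i$. Hence

$$G-(2B_i-B_iAB_i)=(G-B_i)A(G-B_i).$$

By (9), $\epsilon_{i+1}\le\epsilon_i^2+\frac142^{-2h_i}\le\frac122^{-2h_i}$.

By (4), $2B_i-B_iAB_i$ has bandwidth $(2s_i+1)w\le2^{h_i}$ at height $h_i$. It therefore has bandwidth $1$ at height $2h_i$, which gives the bandwidth of $B_{i+1}$.

Apart from its two calls of $\Phi_i$, the map $\Phi_{i+1}$ uses $O(1)$ local steps and $O(P)$ gates. This includes passing copies of the $O(P)$ stored scalars to its three parts. Thus $\Phi_i$ has $O(2^i)$ local steps and $O(2^iP)$ gates. Since the correction runs concurrently, the depths $t_i$ satisfy

$$t_{i+1}\le\max\{2t_i,\ O(h_{i+1})\}+O(1).$$

This gives $t_i=O(h_i)$ for $i\le\nu$, and $t_{\nu+1}=O(L)$. ∎

### 3.4 Construction of the coarse spaces

We cannot afford to probe $M_{h_i}V_{h_i}$ directly, since that would take about $h_i^d$ solves on the fine level. Instead we probe the previous coarse model, which is cheap. We use the result to select a bounded number of right-hand sides for the fine level.

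**Lemma 7.** *Let $i<\nu$, $h=h_i$ and $H=2h$, and suppose that $\Phi_i$ is available as in Lemma 6. Let $\mathcal W$ be a coarse space of height $3h/4$ with $O(1)$ generators such that*

$$\delta_h(\mathcal W)\le2^{-\gamma h},\qquad \delta_H(\mathcal W)\le\eta,\qquad\text{where }\eta\ge2^{-2\gamma h}.$$

*At cost $(h,h)$ one can compute $3^dK$ vectors whose coarse space $\mathcal W'$ of height $3h/2$ satisfies*

$$\delta_H(\mathcal W')\le2^{-(\gamma-d)h}\eta .$$

*Proof.* Put $s=s_i$ and $\xi=2^{-\gamma h}\eta$, so that $\xi\ge2^{-3\gamma h}$. Below, $\tau$ ranges over the cells of height $3h/2$. There are three phases.

**Coarse probing.** Let

$$Y=V_h^TM_HV_H,\qquad \tilde Y=\hat V_h^T\hat M_H^{(s)}\hat V_H .$$

By (5) and (7), $\|Y-\tilde Y\|\le c\xi$. The matrix $\tilde Y$ has bandwidth $sw$ at height $H$. We compute it from $q=k(2sw+1)^d$ concurrent probes, each evaluated by Theorem 3. This takes depth $O(h)$ and $P2^{-3\beta h/4}h^{O(1)}=O(P)$ gates.

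**Selection.** Let $Y_\tau$ and $\tilde Y_\tau$ be the blocks of rows that lie in $\tau$. Since $Y_\tau$ consists of rows of $V_h^T1_\tau M_HV_H$, Lemma 4 gives

$$\sigma_K(Y_\tau)\le\sqrt\kappa\,2^{-3\gamma h},\qquad\text{and hence}\qquad\sigma_K(\tilde Y_\tau)\le c\xi .$$

The block $\tilde Y_\tau$ has at most $q$ nonzero columns. Run $K$ steps of Gram–Schmidt with column pivoting on it, and let $X_\tau$ hold the resulting orthonormal vectors. The standard estimate for this process [26] is

$$\|(I-X_\tau X_\tau^T)\tilde Y_\tau\|\le2^K\sqrt q\,\sigma_{K+1}(\tilde Y_\tau).$$

To see it, let $r$ be the next pivot, which bounds the norm of every remaining column. If $r>0$, the triangular factor of the first $K+1$ pivot columns is a diagonal matrix with entries at least $r$, times a unit triangular matrix with entries of modulus at most $1$. The inverse of the latter has norm at most $2^K$, so $\sigma_{K+1}(\tilde Y_\tau)\ge2^{-K}r$.

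Let $X$ be the block diagonal matrix with blocks $X_\tau$. Each column of $\tilde Y$ meets at most $((2sw+1)2^{h/2})^d$ of the cells $\tau$. Summing squared errors over these cells, and then replacing $\tilde Y$ by $Y$, gives

$$\|(I-XX^T)Y\|\le c\,s^d\,2^{dh/4}\,\xi.\tag{11}$$

This phase takes $O(qP_h)=O(P)$ gates and depth $O(h)$.

**Fine solves.** Let $\tilde M=(I-B_iA)^{3\gamma}$, which is applied by $3\gamma$ calls of $\Phi_i$ with $f=0$. We have

$$I-B_iA=M_h+(G_h-B_i)A.$$

The two summands annihilate each other in both orders, because $M_hQ_h=0$ and $Q_hAM_h=0$. Lemma 6 therefore gives

$$\|\tilde M-M_h\|\le\sqrt\kappa\,\epsilon_i^{3\gamma}\le c\xi.\tag{12}$$

Moreover, $\tilde M$ has bandwidth $3\gamma(s+1)w\le2^{h/2}$ at height $h$, and hence bandwidth $1$ at height $3h/2$.

Color the cells $\tau$ by their coordinates modulo $3$. For each color $\chi$ and each $j\le K$, compute

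$$z_{\chi,j}=\tilde MV_h\sum_{\tau\text{ of color }\chi}X_\tau e_j .$$

These are the $3^dK$ generators, and they have total cost $(h,h)$. For different $\tau$ of one color, the vectors $\tilde MV_hX_\tau e_j$ are supported on disjoint sets of cells of height $3h/2$. Each of them is thus a sum of pieces of $z_{\chi,j}$. It follows that $\mathcal W'$ contains the range of $\tilde MV_hX$.

Now let $u\in\mathcal M_H$ with $\|u\|\le1$. Since $\mathcal M_H\subseteq\mathcal M_h$,

$$u=M_hV_hV_h^Tu=M_hV_hYV_H^Tu .$$

By (11) and (12),

$$\operatorname{dist}(u,\mathcal W')\le\|M_hV_hY-\tilde MV_hXX^TY\|\le c\,s^d\,2^{dh/4}\xi\le2^{dh}\xi,$$

where the last inequality holds for $h\ge h_0$. ∎

*Proof of Theorem 1.* As generators of $\mathcal W_0$, take the products of $M_{h_0}^{(s_0)}V_{h_0}$ with its probing vectors. Their number is a constant, and they have cost $(1,1)$. The space $\mathcal W_0$ contains every column of this matrix, so (5) gives (8) for $i=0$.

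Suppose that $\mathcal W_0,\dots,\mathcal W_i$ have been built, with $i<\nu$, and put $h=h_i$. Apply Lemma 7 to $\mathcal W_i$ with $\eta=2^{-\gamma h}$. The resulting space $\mathcal W'$ has

$$\delta_{2h}(\mathcal W')\le2^{-(2\gamma-d)h}.$$

Add its generators to those of $\mathcal W_i$, keeping the height $3h/4$. The enlarged space contains both $\mathcal W_i$ and $\mathcal W'$. Lemma 7 applies to it with $\eta=2^{-(2\gamma-d)h}$, and gives a space $\mathcal W_{i+1}$ of height $3h_{i+1}/4$ with

$$\delta_{2h}(\mathcal W_{i+1})\le2^{-(3\gamma-2d)h}\le2^{-2\gamma h}.$$

This is (8). The new space has $3^dK$ generators, so their number does not grow with $i$. The costs form a geometric series, and all the coarse spaces together have cost $(h_\nu,h_\nu)$.

By Lemma 6, one call of $\Phi_{\nu+1}$ multiplies the $A$-norm of the error by at most $2^{-2h_\nu}$. Starting from zero, $O(1+b/h_\nu)$ calls give relative Euclidean error $\varepsilon$. Table 3 collects the costs. The choice of $\nu$ ensures that

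$$\tfrac12\min(L,b)<h_\nu\le\max(h_0,b).$$

The total cost is therefore $(b,L+b)$, and Lemma 2 completes the proof. ∎

**Table 3.** Breakdown of the cost of a solve.

| Phase | Calls | Local steps per call | Depth per call |
|---|---|---|---|
| Reduction of Section 3.1 | $1$ | $O(1)$ | $O(L)$ |
| Construction of $\mathcal W_i$ | one for each $i\le\nu$ | $O(h_i)$ | $O(h_i)$ |
| Cycle $\Phi_{\nu+1}$ | $O(1+b/h_\nu)$ | $O(h_\nu)$ | $O(L)$ |

## 4. Variable Processor Speeds and Variable Coefficients

### 4.1 Random delays

Suppose that a local step is implemented by $O(1)$ exchanges with neighbors. The schedule then has $J=O(\log P+b)$ rounds. Run it without barriers: a process starts a round once it has finished the previous one and received the messages it needs.

**Corollary 8.** *Under the hypotheses of Theorem 1, suppose that each process is delayed in each round by an independent random time $\zeta\ge0$ with $\mathbb E\,e^{\zeta/\theta}\le2$. With probability at least $1-1/P$, the solve finishes within $O(\theta(\log P+b))$ of the time of the undelayed synchronous schedule.*

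*Proof.* In each round a process waits for at most $g=O(1)$ processes, including itself. The completion time is the largest total duration of one of at most $Pg^J$ chains of $J$ tasks. By Markov's inequality, the delays on a given chain exceed $\theta u$ with probability at most $2^Je^{-u}$. Take $u=J\ln(2g)+2\ln P$ and sum over the chains. ∎

For comparison, with exponentially distributed delays of mean $\theta/2$, a single barrier waits for an expected time of order $\theta\log P$. An iteration with $b$ barriers pays this $b$ times.

### 4.2 Elliptic equations

Consider $-\nabla\cdot(\alpha\nabla u)=f$ on $(0,1)^d$ with zero boundary values. The matrix field $\alpha$ is measurable, not necessarily symmetric, and satisfies

$$y^T\alpha(x)y\ge\alpha_0|y|^2,\qquad\|\alpha(x)\|\le\alpha_1,\qquad\alpha_0>0 .$$

Write $\mathsf a(u,v)=\int\nabla v\cdot\alpha\nabla u$. We use multilinear finite elements on the uniform mesh of width $2^{-L}$, with $N$ unknowns.

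**Corollary 9.** *Given the stiffness matrix and the load vector, the finite element solution can be computed to relative $H^1$ error $\varepsilon$ with $O(Nb)$ operations in depth $O(\log N+b)$. The constants depend only on $d$ and $\alpha_1/\alpha_0$.*

*Proof.* Let $\mathcal F_\ell$ be the finite element space on the cells of height $\ell$, so that $\mathcal F_0$ is the finest and $\mathcal F_L=\{0\}$. We use the following standard properties of multilinear prewavelets [27, 28]:

- The $L^2$-complement of $\mathcal F_\ell$ in $\mathcal F_{\ell-1}$ has an explicit basis with $O(1)$ functions attached to each cell of height $\ell$.
- Each of these functions is a combination of $O(1)$ nearby nodal functions of $\mathcal F_{\ell-1}$.
- After scaling, the union of these bases is a Riesz basis of $\mathcal F_0$ in the $H^1$ norm, with bounds independent of $L$.

The matrix $A$ of $\mathsf a$ in this basis therefore has bounded condition number. We show that it has the form (2) on the full tree, with $n=O(1)$ and $D=0$.

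Order the children of every cell. Store the coefficients attached to a cell at the leaf reached by moving to its last child and then always to the first child. Distinct cells use distinct leaves. Each cell contains the storage leaf of at most one of its proper ancestors.

For a cell $\tau$ of height $\ell$, let $u_\tau$ be the part of $u$ carried by prewavelets attached to proper descendants of $\tau$. Its support lies within $O(1)$ cells of $\tau$. As the rows of $U_\ell^T=V_\ell^T$ belonging to $\tau$, take the following $O(1)$ functionals of the coefficients stored in $\tau$:

1. the coefficients attached to $\tau$, and those attached to an ancestor but stored in $\tau$;
2. for $\ell\ge1$, the values $\mathsf a(u_\tau,\varphi)$ and $\mathsf a(\varphi,u_\tau)$ for all nodal functions $\varphi\in\mathcal F_{\ell-1}$ whose support can meet that of $u_\tau$.

These functionals are nested. One of the first kind is also a functional of a child. For the second kind, $u_\tau=0$ if $\ell=1$. If $\ell\ge2$, then $u_\tau$ is the sum over the children $\tau'$ of $u_{\tau'}$ and the prewavelet terms attached to $\tau'$. Those prewavelets and $\varphi$ are short combinations of nodal functions of $\mathcal F_{\ell-2}$. The transfer coefficients are thus obtained in $O(1)$ operations from the refinement relations and the nodal stiffness matrix of $\mathcal F_{\ell-2}$.

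Now group the terms of $\mathsf a(u,v)$ by the larger height $\ell$ of the two prewavelets. Since prewavelets of height $\ell$ lie in $\mathcal F_{\ell-1}$, each group is a bilinear form in the functionals of nearby cells of height $\ell$. This defines $S_\ell$, with bounded bandwidth.

The nodal stiffness matrices of all the $\mathcal F_\ell$ are computed by one sweep of Galerkin coarsening. The load vector and the solution are transformed by one sweep each. These sweeps take $O(N)$ operations in depth $O(\log N)$. After scaling $A$, apply Theorem 1 with $P=2^{dL}=O(N)$. Since $n=O(1)$, each local step has $O(N)$ operations and bounded depth. ∎

## 5. Conclusions

For a well-conditioned hierarchical system, the latency of the tree need not be paid in every iteration. Under the rank, bandwidth and tree hypotheses of Section 2.1, and in exact arithmetic, we have proved the following.

- A system of bounded condition number can be solved to $b$ bits with $O(b)$ local steps and $O(\log P+b)$ short steps, numerical setup included. At polynomial accuracy this is the order of the latency of one product, and it is optimal among fixed schedules.
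- For uniform trees in dimension $d\ge2$, the communication complexity of the solve is $O(\log P+(N/P)^{(d-1)/d}\,b)$. Independent delays with exponential tails on a time scale $\theta$ add $O(\theta(\log P+b))$ with high probability.
- Uniformly elliptic equations with measurable coefficients on a uniform mesh of a cube can be solved to polynomial accuracy with $O(N\log N)$ operations in parallel time $O(\log N)$.

The method has not been implemented, and the constants in the proof are large. Four questions remain open.

- The rank $k$ is fixed here, as in [4]. For an integral operator, Theorem 1 therefore applies to the compressed matrix at a fixed expansion order. Does a similar bound hold when the order grows with $b$?
- What is the best dependence on the condition number? In particular, can the work match the factor $\sqrt\kappa$ of conjugate gradients?
- Can condition (1) be removed, so as to cover strongly graded process trees?
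- How much precision do the setup and the cycle need in floating point arithmetic?

## References

1. L. Greengard and V. Rokhlin. A fast algorithm for particle simulations. *J. Comput. Phys.* 73, 1987.
2. W. Hackbusch, B. Khoromskij and S. Sauter. On $\mathcal H^2$-matrices. In *Lectures on Applied Mathematics*, Springer, 2000.
3. H. Ibeid, R. Yokota and D. Keyes. A performance model for the communication in fast multipole methods on HPC platforms. arXiv:1405.6362, 2014.
4. R. Yokota, G. Turkiyyah and D. Keyes. Communication complexity of the fast multipole method and its algebraic variants. arXiv:1406.1974, 2014.
5. R. Hockney. A fast direct solution of Poisson's equation using Fourier analysis. *J. ACM* 12, 1965.
6. V. Pan and J. Reif. Compact multigrid. *SIAM J. Sci. Stat. Comput.* 13, 1992.
7. J. Bramble, J. Pasciak and J. Xu. Parallel multilevel preconditioners. *Math. Comp.* 55, 1990.
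8. D. Gannon and J. Van Rosendale. On the structure of parallelism in a highly concurrent PDE solver. *J. Parallel Distrib. Comput.* 3, 1986.
9. J. Wolfson-Pou and E. Chow. Asynchronous multigrid methods. *IPDPS*, 2019.
10. P. Ghysels and W. Vanroose. Hiding global synchronization latency in the preconditioned conjugate gradient algorithm. *Parallel Comput.* 40, 2014.
11. C. Leiserson, S. Rao and S. Toledo. Efficient out-of-core algorithms for linear relaxation using blocking covers. *J. Comput. System Sci.* 54, 1997.
12. N. Knight, E. Carson and J. Demmel. Exploiting data sparsity in parallel matrix powers computations. *PPAM*, 2013.
13. T. Liang, C. Chen, J. Demmel and Y. Liu. Scaling $\mathcal H^2$ factorization to billion-unknown three-dimensional problems. arXiv:2610.30131, 2026.
14. H. Owhadi. Multigrid with rough coefficients and multiresolution operator decomposition from hierarchical information games. *SIAM Rev.* 59, 2017.
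15. D. Gines, G. Beylkin and J. Dunn. LU factorization of non-standard forms and direct multiresolution solvers. *Appl. Comput. Harmon. Anal.* 5, 1998.
16. V. Strassen. Vermeidung von Divisionen. *J. Reine Angew. Math.* 264, 1973.
17. A. Målqvist and D. Peterseim. Localization of elliptic multiscale problems. *Math. Comp.* 83, 2014.
18. S. Demko, W. Moss and P. Smith. Decay rates for inverses of band matrices. *Math. Comp.* 43, 1984.
19. T. Colding and W. Minicozzi II. Harmonic functions on manifolds. *Ann. of Math.* 146, 1997.
20. P. Li. Harmonic sections of polynomial growth. *Math. Res. Lett.* 4, 1997.
21. M. Bebendorf and W. Hackbusch. Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients. *Numer. Math.* 95, 2003.
22. M. Brezina, R. Falgout, S. MacLachlan, T. Manteuffel, S. McCormick and J. Ruge. Adaptive smoothed aggregation ($\alpha$SA). *SIAM J. Sci. Comput.* 25, 2004.
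23. G. Schulz. Iterative Berechnung der reziproken Matrix. *Z. Angew. Math. Mech.* 13, 1933.
24. S. Sachdeva and Y. Zhao. A simple and efficient parallel Laplacian solver. arXiv:2304.14345, 2023.
25. R. Brent. The parallel evaluation of general arithmetic expressions. *J. ACM* 21, 1974.
26. M. Gu and S. Eisenstat. Efficient algorithms for computing a strong rank-revealing QR factorization. *SIAM J. Sci. Comput.* 17, 1996.
27. P. Oswald. *Multilevel Finite Element Approximation*. Teubner, 1994.
28. M. Griebel and P. Oswald. Tensor product type subspace splittings and multilevel iterative methods for anisotropic problems. *Adv. Comput. Math.* 4, 1995.
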